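# A SHORT PROOF OF THE RESIDUAL ESTIMATE FOR DUAL-DEGENERATE PREDICTOR-CORRECTOR PATH-FOLLOWING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kungurtsev and Jäschke introduced a path-following method for parametric nonlinear programs with nonunique multipliers and analyzed it using the sensitivity theory of degenerate problems. Their main theorem says that, near a solution and for a small parameter step, one corrector and one predictor reduce the optimality residual from $\eta$ to at most $\eta^{1+\gamma}$, where $0<\gamma<1$. We derive this from Taylor's theorem and the nonsingularity of one matrix. We assume Lipschitz second derivatives and, at one multiplier, independence of the strongly active gradients and strong second-order sufficiency. The residual must be positive, the predictor subproblem must be solvable, and the admissible step depends on $\eta$ and on the size of the chosen subproblem solution. These qualifications are not explicit in the original statement, and examples show that it is false without them. We also prove the companion theorem on the multiplier jump by linear programming duality, under the Mangasarian–Fromovitz and constant rank conditions.

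**Key words.** parametric optimization, path-following, nonunique multipliers, optimality residual

**AMS subject classifications.** 90C30, 90C31

## 1. Introduction

Our setting is the canonically perturbed nonlinear program

$$
\begin{array}{ll}
\min_{x\in\mathbb R^n} & f(x,t)=f_0(x)+t\,a^Tx\\
\text{subject to} & c_i(x,t)=0,\ i\in\mathcal E,\qquad c_i(x,t)\ge 0,\ i\in\mathcal I,
\end{array}\tag{1.1}
$$

where $c(x,t)=c^0(x)+tb$ and the sets $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$.

Kungurtsev and Jäschke [7] follow a solution of (1.1) as $t$ increases by combining a Newton corrector, a quadratic programming (QP) predictor, and a linear program (LP) that reselects the multiplier. Their main result, [7, Theorem 4.8], bounds the residual after the first two steps. A second result, [7, Theorem 4.9], concerns the LP. We give elementary proofs of both, and we determine how the quantifiers in the first must be read for it to be true.

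### 1.1. Notation

Norms are Euclidean unless marked otherwise. Minima and absolute values of vectors are taken entrywise. The $n\times m$ matrix $\nabla c(x)$ has the constraint gradients as its columns and does not depend on $t$. An index set used as a subscript selects entries of a vector or columns of a matrix.

### 1.2. Definitions

Let $L(x,y,t)=f(x,t)-c(x,t)^Ty$. Its Hessian $H(x,y)$ with respect to $x$ does not depend on $t$. The optimality residual is

$$
\eta(x,y,t)=\left\|\begin{pmatrix}\nabla_xL(x,y,t)\\ c_{\mathcal E}(x,t)\\ \min(c_{\mathcal I}(x,t),y_{\mathcal I})\end{pmatrix}\right\|_\infty .\tag{1.2}
$$

Throughout, we fix $t$ and a Karush–Kuhn–Tucker (KKT) point $x^*$ of (1.1) at $t$. Put $G_*=\nabla c(x^*)$ and $A=\{i: c_i(x^*,t)=0\}$, so that $\mathcal E\subseteq A$. For $\mathcal E\subseteq J\subseteq A$, define a cone and its dual by

$$
K_J=\{w\in\mathbb R^m: w_{A\setminus J}\ge0,\ w_i=0\text{ for }i\notin A\},\qquad
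K_J^*=\{s\in\mathbb R^m: s_J=0,\ s_{A\setminus J}\ge0\}.
$$

The multiplier set, and the part of it that the method aims for, are

$$
\Lambda=\{y\in K_{\mathcal E}:G_*y=\nabla_xf(x^*,t)\},\qquad
\hat Y=\operatorname{argmin}\{b^Ty:y\in\Lambda\}.
$$

We write $\theta(x,y)$ for the distance from $(x,y)$ to $\{x^*\}\times\Lambda$.

**Definition 1.1.** The *Mangasarian–Fromovitz constraint qualification* (MFCQ), in its dual form, holds at $x^*$ if $K_{\mathcal E}\cap\ker G_*=\{0\}$.

**Definition 1.2.** The *constant rank constraint qualification* (CRCQ) holds at $x^*$ if, for each $T\subseteq A$, the rank of $\nabla c_T(x)$ is constant near $x^*$.

## 2. Background

### 2.1. Earlier results and contribution of this paper

Predictor-corrector methods are well understood under strong regularity [2], and semismooth variants are studied in [11, 16]. The method of [7] is designed for dependent active gradients. It is surveyed in [12], and we know of no proof of its convergence theorems other than the original one. The recent preprint [6] gives a tracking bound for a different method, which carries several independent working sets.

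The proof of [7, Theorem 4.8] compares the predictor with a derivative of the exact solution map. It draws on

- directional differentiability of the primal solution [9, 13];
- proto-differentiability of the primal-dual solution set [10];
- Robinson's stability theorems [15] and a lemma of Hager [5];
- an error bound for degenerate problems [18] and active set identification [3];
- bounds on the multipliers of (1.1) and of a sensitivity QP.

The conclusion, however, concerns only the residual, which can be estimated without knowing anything about the solution at the next parameter value. The optimality conditions of the predictor cancel the first-order terms of the residual, and only a Taylor remainder is left. Our proof therefore uses none of the results listed above. It also dispenses with the MFCQ, the CRCQ, and the existence of a solution path.

Read literally, [7, Theorem 4.8] is false. It allows $\eta=0$, and it allows any dual solution of a QP whose dual solution set may be unbounded. Theorem 4.2 below covers every dual solution and says how small the step must be for each. Section 5 shows that this gives the literal statement at every nearby starting point with $\eta>0$ at which that statement is true.

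The individual devices are classical. Estimating a KKT residual from the optimality conditions of a subproblem goes back at least to Robinson [14]. Working with an independent subset of the active constraints follows Wright [18] and [7]. Our short arguments for active set identification and for bounded multipliers are those of [3] and [4]. The duality between the multiplier LP and the linearized constraints underlies [1, 13]. The proof of Theorem 4.3 uses the Hoffman–Kruskal description of the minimal faces of a polyhedron [17, Chapter 8]. Proposition 5.1 parallels Kyparisis's characterization of unique multipliers [8].

### 2.2. Illustrative example

With $\varphi(x)=x_1+\frac12x_2^2$, consider

$$
\min_{x\in\mathbb R^2}\ \varphi(x)+\tfrac12x_2^2\quad\text{subject to}\quad \varphi(x)-t\ge0,\qquad \varphi(x)+\varphi(x)^3-t\ge0 .\tag{2.1}
$$

The solution is $(t,0)$ for $t\in[0,1]$. Both constraint gradients are positive multiples of $(1,x_2)$, so the MFCQ and the CRCQ hold. Along the path, the Hessian of the Lagrangian is $\operatorname{diag}(0,1)$ for every multiplier. Thus the assumptions of [7] are met. (A smooth cutoff outside a large ball makes the second derivatives globally Lipschitz and affects none of our computations.)

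At $t=0$ we have $\hat Y=\Lambda=\{y\ge0:y_1+y_2=1\}$. Section 5 uses this problem to show the limits of the convergence statement.

## 3. Algorithm

We recall one iteration of [7] from a point $(x,y)$ with $y_{\mathcal I}\ge0$. We write $h,p,q$ for the quantities called $\Delta t,\Delta_px,\Delta_py$ there. Fix $\gamma\in(0,1)$, abbreviate $\eta=\eta(x,y,t)$ and $H=H(x,y)$, and set

$$
A_\gamma=\mathcal E\cup\{i\in\mathcal I:c_i(x,t)\le\eta^\gamma\},\qquad A_+=\mathcal E\cup\{i\in\mathcal I:y_i>0\}.
$$

### 3.1. Corrector step

The corrector $(\Delta_cx,\Delta_cy)$ has $[\Delta_cy]_i=0$ for $i\notin A_+$ and solves

$$
\begin{pmatrix}H&-\nabla c_{A_+}(x)\\ \nabla c_{A_+}(x)^T&0\end{pmatrix}
\begin{pmatrix}\Delta_cx\\ [\Delta_cy]_{A_+}\end{pmatrix}
=-\begin{pmatrix}\nabla_xL(x,y,t)\\ c_{A_+}(x,t)\end{pmatrix}.\tag{3.1}
$$

### 3.2. Predictor

Let $G$ have columns $g_i=\nabla c_i(x)+\nabla^2c_i(x)\Delta_cx$. For a parameter step $h>0$, the predictor subproblem is

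$$
\begin{array}{ll}
\min_p& h\,a^Tp+\frac12p^THp\\
\text{subject to}& g_i^Tp+hb_i=0,\ i\in A_+,\qquad g_i^Tp+hb_i\ge0,\ i\in A_\gamma\setminus A_+ .
\end{array}\tag{3.2}
$$

A *predictor step* is any KKT pair $(p,q)$ of (3.2), with $q$ extended by zeros to $\mathbb R^m$. This includes every minimizer together with any of its dual solutions. The new point and its residual are

$$
(x^+,y^+)=(x+\Delta_cx+p,\ y+\Delta_cy+q),\qquad \eta^+=\eta(x^+,y^+,t+h).
$$

Let $S=S(x,y)$ be the set of predictor steps for $h=1$. The matrices and index sets in (3.2) do not depend on $h$, so the set of predictor steps for any $h>0$ is exactly $hS$.

### 3.3. Multiplier jump step

The multiplier is then reselected by an LP formed at the new point and parameter. As in [7, Theorem 4.9], we study this LP at a generic triple $(x,y,t)$ and with the exact active set:

$$
\min_w\ h\,b^Tw\quad\text{subject to}\quad|\nabla_xL(x,w,t)|\le|\nabla_xL(x,y,t)|,\qquad w\in K_{\mathcal E}.\tag{3.3}
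$$

The display in that theorem omits the sign constraints and reverses the sign of the multiplier term. Problem (3.3) is the form used in its proof.

## 4. Convergence of the predictor-corrector and jump steps

### 4.1. Preliminaries

The proof of the main result, Theorem 4.2, needs nothing from this subsection. For the other results we use two standard facts [17, Chapter 7] about a polyhedral cone $K$, its dual $K^*$, and a matrix $P$.

- *Farkas' lemma.* There is a $u$ with $P^Tu+b\in K^*$ if and only if $b^Tw\ge0$ for all $w\in K\cap\ker P$.
- *LP duality.* If $\bar w$ minimizes $b^Tw$ over $\{w\in K:Pw=P\bar w\}$, then there is such a $u$ with $(P^Tu+b)^T\bar w=0$.

**Lemma 4.1.** *Let $K$ be a closed cone, and let $\psi(w,P)$ be continuous and positively homogeneous of degree one in $w$. If $\psi(w,P_*)>0$ for all nonzero $w\in K$, then there is an $\alpha>0$ such that $\psi(w,P)\ge\alpha\|w\|$ for all $w\in K$ and all $P$ near $P_*$.*

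*Proof.* By homogeneity it suffices to consider the unit vectors of $K$, and these form a compact set. ∎

In particular, the MFCQ implies

$$
\|Pw\|\ge\alpha\|w\|\quad\text{for all }w\in K_{\mathcal E}\text{ and all }P\text{ near }G_* .\tag{4.1}
$$

### 4.2. Convergence results

*Assumption 1.* The functions $f_0$ and $c^0$ have Lipschitz continuous second derivatives near $x^*$.

*Assumption 2.* A multiplier $\hat y\in\Lambda$ is given. With $B=\mathcal E\cup\{i\in\mathcal I:\hat y_i>0\}$ and $H_*=H(x^*,\hat y)$, the columns of $\nabla c_B(x^*)$ are linearly independent, and $d^TH_*d>0$ whenever $d\ne0$ and $\nabla c_B(x^*)^Td=0$.

Both follow from the hypotheses of [7, Theorem 4.8]. A *starting point* is a pair $(x,y)$ with $y_{\mathcal I}\ge0$ and $A_+=B$, as in that theorem. Thus $y_i=0$ for $i\notin B$. Its error is $e=\|(x-x^*,y-\hat y)\|$.

**Theorem 4.2.** *Under Assumptions 1 and 2 there are constants $C,\delta>0$ such that, at every starting point with $e\le\delta$, the system (3.1) is nonsingular, $A_\gamma=A$, and the following hold.*

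1. *Every predictor step with $h+\|p\|+\|q\|\le\delta$ satisfies*
$$
\eta^+\le C\,(\eta+h+\|p\|+\|q\|)^2 .\tag{4.2}
$$
2. *If $\eta>0$, then for every $(u,v)\in S$ the predictor step $(p,q)=h(u,v)$ satisfies*
$$
\eta^+\le\eta^{1+\gamma}\qquad\text{whenever}\qquad 0<h\le\frac{\delta\,\eta^{(1+\gamma)/2}}{1+\|u\|+\|v\|}.\tag{4.3}
$$

Part 2 is [7, Theorem 4.8] with an explicit meaning for "$\Delta t$ sufficiently small." For $(u,v)$ in a bounded set, part 1 gives $\eta^+=O(\eta^2+h^2)$, where the corresponding estimate [7, (4.16)] has a term $o(h)$. The next result is [7, Theorem 4.9].

**Theorem 4.3.** *Suppose that Assumption 1, the MFCQ, and the CRCQ hold at $x^*$. For every $\epsilon>0$ there is a $\nu>0$ such that, if $\theta(x,y)\le\nu$ and $h>0$, every solution $\bar y$ of (3.3) satisfies $\operatorname{dist}(\bar y,\hat Y)\le\epsilon$. For such $(x,y)$ a solution exists whenever (3.3) is feasible, in particular when $y\in K_{\mathcal E}$.*

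### 4.3. Proofs of results

*Proof of Theorem 4.2.* We take $\delta$ small. The constants in $O(\cdot)$ are independent of $x,y,h,p,q$, and $\delta$. Note that the function (1.2) is Lipschitz near $(x^*,\hat y,t)$.

*The corrector.* Put $z=(x,y_B)$, $z_*=(x^*,\hat y_B)$, and $F(z)=(\nabla_xL(x,y,t),\,c_B(x,t))$. Then $F(z_*)=0$, and (3.1) reads $F'(z)\Delta_cz=-F(z)$.

The matrix $F'(z_*)$ is nonsingular. Indeed, if $H_*d=\nabla c_B(x^*)w$ and $\nabla c_B(x^*)^Td=0$, then $d^TH_*d=0$, so Assumption 2 gives $d=0$ and then $w=0$. Hence $F'(z)^{-1}$ exists and is bounded near $z_*$. Applying it to $0=F(z)+F'(z)(z_*-z)+O(e^2)$ gives

$$
z+\Delta_cz-z_*=O(e^2).\tag{4.4}
$$

It follows that $\Delta_cz=O(e)$ and $e=O(\|\Delta_cz\|)=O(\|F(z)\|)$.

For $i\in B\cap\mathcal I$ and small $e$ we have $y_i>c_i(x,t)$. Thus every entry of $F(z)$ occurs in (1.2), and so $e=O(\eta)$. Also $\eta=O(e)$ by Lipschitz continuity. For $i\in A$, the value $c_i(x,t)=O(e)=O(\eta)$ is therefore at most $\eta^\gamma$. For $i\notin A$, it stays above a positive constant and so exceeds $\eta^\gamma$. Hence $A_\gamma=A$.

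*The predictor.* The KKT conditions of (3.2) are now

$$
ha+Hp=Gq,\qquad s:=G^Tp+hb\in K_B^*,\qquad q\in K_B,\qquad s^Tq=0 .\tag{4.5}
$$

Let $r=e+h+\|p\|+\|q\|\le2\delta$. Since $H-H_*=O(e)$ and $G-G_*=O(e)$, Taylor's theorem and (4.5) give

$$
\begin{aligned}
\nabla_xL(x^*+p,\hat y+q,t+h)&=ha+H_*p-G_*q+O(r^2)=O(r^2),\\
c_i(x^*+p,t+h)&=[G_*^Tp+hb]_i+O(r^2)=s_i+O(r^2),\qquad i\in A .
\end{aligned}
$$

There are four kinds of constraint.

- If $i\in\mathcal E$, then $s_i=0$.
- If $i\in B\cap\mathcal I$, then $s_i=0$ and $\hat y_i+q_i>0$, so $\min(s_i,\hat y_i+q_i)=0$.
- If $i\in A\setminus B$, then $\hat y_i=0$, so $\min(s_i,\hat y_i+q_i)=0$ by complementarity in (4.5).
- If $i\notin A$, then $c_i(x^*+p,t+h)>0$ and $\hat y_i+q_i=0$.

Consequently $\eta(x^*+p,\hat y+q,t+h)=O(r^2)$. By (4.4), the point $(x^+,y^+)$ differs from $(x^*+p,\hat y+q)$ by $O(e^2)$, so $\eta^+=O(r^2)$. Together with $e=O(\eta)$, this proves (4.2).

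*The step size.* Since $\eta=O(\delta)$, we can decrease $\delta$, keeping $C$ fixed, until $\eta\le1$ and $C(\eta^{(1-\gamma)/2}+\delta)^2\le1$ whenever $e\le\delta$. For $h$ as in (4.3) we have $h+\|p\|+\|q\|\le\delta\eta^{(1+\gamma)/2}\le\delta$. Then (4.2) yields

$$
\eta^+\le C\big(\eta^{(1-\gamma)/2}+\delta\big)^2\eta^{1+\gamma}\le\eta^{1+\gamma}.\qquad∎
$$

*Proof of Theorem 4.3.* By (4.1), $\Lambda$ is bounded, so $\nabla_xL(x,y,t)\to0$ as $\theta(x,y)\to0$. By (4.1) again, the feasible sets of (3.3) are uniformly bounded for small $\theta$. They are closed, which gives the existence claim.

By compactness, it remains to show the following: if $\theta(x^j,y^j)\to0$ and corresponding solutions $\bar y^j$ converge to $\bar y$, then $\bar y\in\hat Y$. Passing to the limit in the constraints gives $\bar y\in\Lambda$.

Put $P_j=\nabla c(x^j)$. Every $w\in K_{\mathcal E}$ with $P_jw=P_j\bar y^j$ is feasible in (3.3), so $\bar y^j$ minimizes $b^Tw$ among such $w$. By LP duality there is a $u$ with

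$$
s=P_j^Tu+b\in K_{\mathcal E}^*,\qquad s^T\bar y^j=0 .\tag{4.6}
$$

Choose $u$ so that $T=\{i\in A:s_i=0\}$ is maximal. The set $T$ contains $\mathcal E$ and the support of $\bar y^j$. Every solution $u'$ of

$$
\nabla c_T(x^j)^Tu'=-b_T\tag{4.7}
$$

also satisfies (4.6). Otherwise some $s_i$ with $i\in A\setminus T$ is negative at $u'$, and the first point of the segment from $u$ to $u'$ at which an entry of $s_{A\setminus T}$ vanishes contradicts maximality.

Pass to a subsequence on which $T$ is constant. Choose $J\subseteq T$ indexing a basis among the columns of $\nabla c_T(x^*)$. For large $j$, the columns of $N_j=\nabla c_J(x^j)$ are independent, and by the CRCQ they span the range of $\nabla c_T(x^j)$. The consistent system (4.7) is therefore solved by

$$
u^j=-N_j(N_j^TN_j)^{-1}b_J ,
$$

where $u^j=0$ if $J$ is empty. These vectors converge to some $\bar u$. In the limit, (4.6) gives $\bar s=G_*^T\bar u+b\in K_{\mathcal E}^*$ and $\bar s^T\bar y=0$. For any $w\in\Lambda$ we have $G_*(w-\bar y)=0$, and hence

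$$
b^T(w-\bar y)=\bar s^T(w-\bar y)=\bar s^Tw\ge0 .
$$

Thus $\bar y\in\hat Y$. ∎

## 5. Discussion

The proofs are now complete. This section shows that the qualifications in Theorem 4.2 are necessary, even under all the assumptions of [7].

### 5.1. Examples

In each example $t=0$.

*The step must be small relative to $\eta$.* Minimize $\frac12x^2+\frac13x^3-tx$ subject to $x+1\ge0$, starting from a small $x\ge0$ and $y=0$. Then $\eta=x+x^2$ and $x^+=x+(h-\eta)/(1+2x)$, so

$$
\eta^+=\frac{(h-\eta)^2}{(1+2x)^2}.
$$

If $\eta=0$, the inequality $\eta^+\le\eta^{1+\gamma}$ fails for every $h>0$. If $\eta>0$, it forces $h=O(\eta^{(1+\gamma)/2})$. The exponent in the step bound of (4.3) is therefore sharp.

*The step must depend on the dual solution.* In (2.1) take $\hat y=(1,0)$, $x=0$, and $y=(1+\epsilon,0)$ with $\epsilon>0$ small. Then $\eta=\epsilon$, and the corrector leads to $(0,\hat y)$. The predictor steps are $p=(h,0)$, $q=(-\tau,\tau)$ with $\tau\ge0$. The choice $\tau=2$ gives $y^+=(-1,2)$ and $\eta^+\ge1$, however small $\epsilon$ and $h$ are.

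Here the constraints of (3.2) are $p_1=h$ and $p_1\ge h$. They violate the MFCQ although (2.1) satisfies it. The stability theorem invoked for [7, (4.9)] requires the MFCQ for this QP, and so does not apply.

*The predictor may not exist, and the step bound cannot depend on $\eta$ alone.* In (2.1) take $y=\hat y=(1,0)$ and $x=(\epsilon-\frac12\sigma^2,\sigma)$ with $0\le\sigma\le\epsilon$. Then $\varphi(x)=\eta=\epsilon$ and $H=\operatorname{diag}(0,1)$. The corrector satisfies $[\Delta_cx]_2=-\sigma$ and $\nabla\varphi(x)^T\Delta_cx=-\epsilon$, which gives

$$
g_1=(1,0),\qquad g_2=(1-3\epsilon^2,\,-6\epsilon^2\sigma).
$$

The constraints of (3.2) become $p_1=h$ and $2\sigma p_2\le-h$. For $\sigma=0$ they are inconsistent for every $h>0$.

Given any $h\in(0,2\epsilon]$, take instead $\sigma=h/2$. Then $p_2=-1$ and $x_2^+=-1$. Hence $\nabla_xL(x^+,y^+,h)=(\lambda,-\lambda-1)$ for some scalar $\lambda$, and $\eta^+\ge\frac12$ whatever $y^+$ is.

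### 5.2. When one step bound serves all dual solutions

**Proposition 5.1.** *Suppose that Assumptions 1 and 2 and the MFCQ hold, and consider starting points with $e$ sufficiently small.*

1. *If $S$ is unbounded, then for every $h>0$ the residual $\eta^+$ is unbounded over the dual solutions of (3.2).*
2. *If $\hat Y=\{\hat y\}$, then $S$ is nonempty and is bounded uniformly in the starting point.*
3. *If $\hat y\in\hat Y\ne\{\hat y\}$, then $S$ is unbounded at some starting points with $\eta>0$ and arbitrarily small $e$.*

*Proof.* Apply Lemma 4.1 to $\max(d^THd,0)^{1/2}+\|G_B^Td\|$ on $\mathbb R^n$, with parameter $(H,G)$. It shows that $H$ is positive definite on $\ker G_B^T$, and that $u^THu\ge\frac14\alpha^2\|u\|^2$ whenever $G_B^Tu=-b_B$ and $\|u\|>2\|b\|/\alpha$.

For $h=1$, the objective of (3.2) is thus strictly convex and coercive on the feasible set. If that set is nonempty, then so is $S$, and all pairs in $S$ have the same primal part. Moreover, there are $\beta,C_1>0$, independent of the starting point, such that

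$$
u^T(a+Hu)\ge\beta\|u\|^2-C_1\quad\text{for all feasible }u.\tag{5.1}
$$

*Part 1.* The dual solutions form an unbounded polyhedron. It contains a ray, whose direction is a nonzero $w\in K_B\cap\ker G$. By (4.1), $w\notin K_{\mathcal E}$, so $w_i<0$ for some $i\in\mathcal I$. Along the ray, $\eta^+\ge-y_i^+\to\infty$.

*Part 2.* If $w\in K_B\cap\ker G_*$, then $\hat y+\tau w\in\Lambda$ for small $\tau>0$. Since $\hat Y=\{\hat y\}$, this gives $b^Tw>0$ unless $w=0$. By Lemma 4.1, there is an $\alpha'>0$ with

$$
\alpha'\|w\|\le\|Gw\|+\max(b^Tw,0)\quad\text{for all }w\in K_B .\tag{5.2}
$$

Farkas' lemma now shows that (3.2) is feasible. For $(u,v)\in S$, (4.5) and (5.1) give

$$
Gv=a+Hu,\qquad b^Tv=-u^T(a+Hu)\le C_1-\beta\|u\|^2 .
$$

By (5.2), $\|v\|=O(1+\|u\|)$. Then $\beta\|u\|^2\le C_1+\|b\|\|v\|=O(1+\|u\|)$, which bounds $u$ and hence $v$.

*Part 3.* The set $B$ is nonempty, since otherwise $\hat y=0$ and the MFCQ gives $\Lambda=\{0\}$. Take $x=x^*$, and obtain $y$ by slightly increasing one entry of $\hat y_B$. Then $\eta>0$, $\Delta_cx=0$, and $G=G_*$.

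As in part 2, optimality of $\hat y$ gives $b^Tw\ge0$ on $K_B\cap\ker G_*$. By Farkas' lemma (3.2) is feasible, so $S$ contains a pair $(u,v)$. For $y'\in\hat Y\setminus\{\hat y\}$, the vector $w=y'-\hat y$ lies in $K_B\cap\ker G_*$ and has $b^Tw=0$. By (4.5), $(u,v+\tau w)\in S$ for all $\tau\ge0$. ∎

The literal statement of [7, Theorem 4.8] asks for a single bound on $h$ that serves all dual solutions. Consider a nearby starting point with $\eta>0$. If $S$ is bounded, (4.3) supplies such a bound. If $S$ is unbounded, part 1 shows that none exists, although (4.3) still applies to each fixed element of $S$, such as the one of least norm.

When $\hat Y=\{\hat y\}$, part 2 and Theorem 4.2 show that the predictor exists and that $\eta^+=O(\eta^2+h^2)$ for small $e$ and $h$, uniformly over starting points and dual solutions.

## 6. Conclusion

Under Assumptions 1 and 2, the residual estimate for the method of [7] follows from one Newton estimate and one Taylor expansion, provided that the predictor exists and the step obeys (4.3). Of the two convergence theorems, only the one on the multiplier jump needs the MFCQ and the CRCQ. Like the theorems of [7], these results concern a single iteration and do not assert that $t=1$ is reached in finitely many steps. A result of that kind would have to handle the infeasible and ill-conditioned predictor subproblems of section 5.1.
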